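# HOW LARGE MUST THE ELASTIC MODE PENALTY BE? A SMOOTHED ANALYSIS FOR CONVEX PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The elastic mode solves a generic mathematical program with complementarity constraints (MPCC) locally with a finite penalty parameter. We determine the size of that parameter for convex programs with linear complementarity constraints that satisfy a Lipschitz error bound. This class includes convex optimization over affine mixed P complementarity problems. Small Gaussian noise is added to the linear cost and to the constants in the complementarity constraints. Let $P$ bound the dimensions, the data, the error bound constant and the reciprocal of the noise level. With high probability, the penalty $P^{O(\log P/\log\log P)}$ is globally exact. The order of this exponent is optimal, even for a linear objective and a strongly monotone lower level, and the lower bound persists when the constraint matrix is also perturbed. In contrast, with high probability a polynomial penalty is locally exact at most local minima, and the penalty $P^{O(1)}/\varepsilon$ is locally exact at some local minimum within $\varepsilon$ of the optimal value. No linear independence, strict complementarity or second-order condition is assumed.

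## 1. Introduction.

The elastic mode turns an MPCC into a nonlinear program by moving the complementarity products into the objective with a weight $c$. Anitescu [1] proved that a solution with Lagrange multipliers and quadratic growth is recovered for a finite $c$. Multipliers exist generically [15, 16], so a generic MPCC can be solved locally as one nonlinear program. The convergence theory was developed further in [2, 8, 14], and generic nondegeneracy still underlies the analysis of recent regularizations [10].

These results do not say how large $c$ must be. The obstacle is identified in [1, Section 3.2]. If one function of a complementary pair is barely positive and the other has a negative multiplier, then $c$ must exceed the ratio of their magnitudes. That section assumes uniform linear independence and a single nearly degenerate pair. It shows that such a minimum is shallow, meaning that better feasible points lie nearby, and it therefore recommends moderate penalties. But genericity gives no useful uniform linear independence constant, because there are exponentially many active sets.

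This leaves two questions. Is the penalty moderate for a typical instance? If not, what is lost by keeping it moderate?

We answer both in the framework of smoothed analysis [18]. We assume a convex objective, affine complementarity functions and a Lipschitz error bound. The linear cost and the complementarity constants receive small Gaussian noise. Let $m$ be the number of pairs and let $P$ be as in the abstract. Each of the following holds with high probability.

- The penalty $P^{O(1+\log m/\log\log P)}$ makes the global minimum of the MPCC the unique global minimum of the elastic problem (Theorem 4.4).
- For suitable instances with $m\ge(\log P)^C$, where $C$ is an absolute constant, the global minimum is not even stationary for the elastic problem until $c$ reaches $P^{\Omega(\log m/\log\log P)}$ (Theorem 5.3).
- A polynomial penalty makes most local minima strict local minima of the elastic problem. The penalty $P^{O(1)}/\varepsilon$ does so for some local minimum within $\varepsilon$ of the optimal value (Theorem 3.2).

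Thus no polynomial bound holds at the global minimum, but a polynomial penalty preserves a nearly optimal local minimum.

The closest quantitative results concern other problem classes. Random perturbation gives inverse polynomial margins at the solutions of linear programs [17] and of binary programs [3]. Theorem 5.3 shows that this fails for complementarity constraints. For smoothed iteration bounds in smooth optimization, see [5]. Piecewise linear penalties are exact for linear complementarity constraints under weaker conditions [7, 12], but they do not give a smooth nonlinear program. To our knowledge, the size of the smooth penalty parameter under random perturbation has not been determined before.

Our proofs borrow the isolation argument of [3, 13], the removal of inactive constraints to gain independence [17], and random sampling in the manner of Clarkson and Shor [4]. The lower bound builds very small numbers from random ones by repeated subtraction, an idea that goes back to Karmarkar and Karp [9].

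Section 2 bounds the penalty in terms of the distance to degeneracy. Section 3 treats local minima and Section 4 the global minimum. Section 5 constructs the lower bound.

### 1.1. Formulation.

The indices $1,\dots,2m$ are matched into $m$ pairs $\{j,\bar j\}$. Let $F(x)=Ax-a$, where $A\in\mathbb R^{2m\times n}$ has rows $A_j$, and let $f_v(x)=f(x)+v^Tx$. We study

$$\text{(MPCC)}\qquad \min f_v(x)\quad\text{subject to}\quad x\in X,\quad F(x)\in\Omega,$$

where $\Omega=\{u\ge0 : u_ju_{\bar j}=0\text{ for all }j\}$. Its feasible set is $\mathcal F(a)$ and its optimal value is $V(a)$. The elastic problem is

$$\text{(MPCC}(c))\qquad \min f_v(x)+c\sum_{\{j,\bar j\}}F_j(x)F_{\bar j}(x)\quad\text{subject to}\quad x\in X,\quad F(x)\ge0 .$$

Apart from the sign convention, this is the formulation of [1, Section 4] with the elastic variable eliminated.

A *branch* is a set $S$ containing one index from each pair. We identify it with the convex set of those $x\in X$ with $F_j(x)\ge0$ for $j\in S$ and $F_j(x)=0$ for $j\notin S$. The *margin* of a feasible point is

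$$\eta(x)=\min\{F_j(x):F_j(x)>0\},\qquad \min\emptyset=\infty .$$

Unmarked norms are Euclidean or spectral, and $\log$ has base 2.

### 1.2. Assumptions.

Throughout, $P$ exceeds a sufficiently large absolute constant.

**(A1)** We have $n,m,\|A\|\le P$. The set $X$ is compact and convex, with diameter at most $P$. The function $f$ is convex and $P$-Lipschitz on $X$.

**(A2)** There is a vector $\bar a$ such that, whenever $\|a-\bar a\|_\infty\le1$, the set $\mathcal F(a)$ is nonempty and
$$\operatorname{dist}(x,\mathcal F(a))\le P\operatorname{dist}(Ax-a,\Omega)\quad\text{for all }x\in X .$$

**(A3)** The entries of $v$ and $a-\bar a$ are independent $N(0,\sigma^2)$ variables, with $1/P\le\sigma\le1/\log P$.

### 1.3. The mixed P case.

Consider a parameter $\xi$ in a compact convex set and states $(y,w,z)$ satisfying
$$G\xi+B_1y+B_2w+B_3z=q,\qquad (y,w)-a\in\Omega .$$
Suppose $[B_1\ B_2\ B_3]$ has the mixed P property [1, Section 4.1], [11]. Eliminating $z$ gives a linear complementarity problem with a P matrix. Its solution exists, is unique and is Lipschitz in the right-hand side [6]. Let $\kappa_0$ be the Lipschitz constant of the states as functions of $q$.

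Define $X$ by the parameter constraints, the equations, and a ball containing the solutions for all parameters and all $\|a-\bar a\|_\infty\le1$. Projecting $(y,w)$ onto $a+\Omega$ and then solving again at the same $\xi$ proves (A2), with constant $1+\kappa_0\|[B_1\ B_2]\|$.

## 2. Margins and Exact Penalties.

For $I\subset\{1,\dots,2m\}$, define the convex function
$$\varphi_I(b)=\min\{f_v(x):x\in X,\ A_Ix=b\}.$$

**LEMMA 2.1.** *Under (A1), almost every $(v,a)$ has the following properties.*

1. *The function $f_v$ has a unique minimizer on each nonempty branch, and on $\mathcal F(a)$ if that set is nonempty.*
2. *Each $\varphi_I$ is either infinite at $a_I$, or finite near $a_I$ and differentiable at $a_I$.*

**Proof.** For fixed $a$, the minimum of $f_v$ over any of the compact sets in part 1 is concave in $v$, and every minimizer is a supergradient. A finite concave function is differentiable almost everywhere, which gives part 1.

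For fixed $v$, the boundary of the convex domain of $\varphi_I$ is a null set, and $\varphi_I$ is differentiable almost everywhere in the interior. Fubini's theorem completes the proof. ⋄

We call such $(v,a)$ *regular*. By convexity, a local minimum of (MPCC) minimizes $f_v$ on every branch containing it. A regular instance therefore has at most $2^m$ local minima.

We call $(v,a)$ *admissible* if it is regular and $\|v\|_\infty,\|a-\bar a\|_\infty\le\frac12$. Under (A3) this has probability at least $1-P^{-2}$. For admissible data, $f_v$ is $2P$-Lipschitz.

**LEMMA 2.2.** *Assume (A1) and (A2). Let $(v,a)$ be admissible and let $x$ be a local minimum of (MPCC). Let $0<\eta\le\eta(x)$ and $c>8P^2/\eta$. Then $x$ is the unique minimizer of (MPCC$(c)$) among the points $x'$ that satisfy*
$$F_j(x')\ge\eta/4\quad\text{whenever }F_j(x)>0. \tag{2.1}$$

**Proof.** Let $I=\{j:F_j(x)=0\}$. Points of $X$ near $x$ with $F_I=0$ are feasible, so convexity gives $f_v(x)=\varphi_I(a_I)$. With $\lambda=\nabla\varphi_I(a_I)$ we obtain
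$$f_v(x')\ge f_v(x)+\sum_{j\in I}\lambda_jF_j(x')\quad\text{for all }x'\in X. \tag{2.2}$$

We next bound $\lambda$. Take a unit vector $e\in\mathbb R^I$ and a small $s>0$. Let $x^s$ attain $\varphi_I(a_I+se)$, and put $x_t=x+(t/s)(x^s-x)$. For small $t>0$, convexity, local minimality and (A2) give
$$\frac ts\big(\varphi_I(a_I+se)-\varphi_I(a_I)\big)\ \ge\ f_v(x_t)-f_v(x)\ \ge\ -2P^2\operatorname{dist}(F(x_t),\Omega).$$
Since $F_I(x_t)=te$, the distance is at most $t$. It is zero if $e$ is the $j$th coordinate vector and $j,\bar j\in I$. Dividing by $t$ and letting $s\to0$, we get $\|\lambda\|\le2P^2$, and $\lambda_j\ge0$ whenever $j,\bar j\in I$.

Now let $x'$ be feasible for (MPCC$(c)$) and satisfy (2.1). By (2.2), its penalized objective exceeds $f_v(x)$ by at least
$$\sum_{j\notin I}\big(\lambda_{\bar j}+cF_j(x')\big)F_{\bar j}(x')+c\sum_{\{j,\bar j\}\subset I}F_j(x')F_{\bar j}(x').$$
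The coefficients in the first sum are positive. So if $x'$ is no worse than $x$, every term vanishes. Then $x'$ is feasible for (MPCC) and shares a branch with $x$. Lemma 2.1 gives $x'=x$. ⋄

## 3. Local Minima That Need Only a Polynomial Penalty.

For $\beta\ge0$, let $\pi_\beta$ be the probability distribution on the local minima of (MPCC) with weights proportional to $2^{-\beta f_v(x)}$. We set $\pi_\beta=0$ when the data are not admissible.

Relaxing a constraint destroys no local minimum at which that constraint is inactive. The total weight of these minima is therefore monotone in the constant of the constraint, and it can rarely change by a large fraction.

**LEMMA 3.1.** *Under (A1)–(A3), for every $\eta>0$,*
$$\mathbb E\,\pi_\beta\{x:\eta(x)\le\eta\}\le 2P^2\eta\,(1+m+2\beta P^2).$$

**Proof.** Fix $j$. Condition on $v$, with $\|v\|_\infty\le\frac12$, and on all entries of $a$ except $t=a_j$. Let $\mathcal M$ be the set of local minima of the problem in which the conditions on the pair $\{j,\bar j\}$ are replaced by $F_{\bar j}=0$. This set does not depend on $t$.

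Near a point with $A_jx>t$, the two problems have the same feasible set. Hence the local minima of (MPCC) with $F_j>0$ are exactly the $x\in\mathcal M$ with $A_jx>t$. Almost surely there is a regular value $t<\min_XA_jx$, so $|\mathcal M|\le2^m$. Define
$$Z(t)=\sum_{x\in\mathcal M,\ A_jx>t}2^{-\beta f_v(x)} .$$
This function is nonincreasing. On the set where it is positive, $\ln Z$ varies by at most $m+2\beta P^2$.

The probability $\pi_\beta\{0<F_j\le\eta\}$ is zero if $Z(t)=0$. Otherwise it is at most $1-Z(t+\eta)/Z(t)$. The values of $t$ with $Z(t+\eta)=0<Z(t)$ have measure at most $\eta$. Where $Z(t+\eta)>0$, the bound is at most $\ln Z(t)-\ln Z(t+\eta)$, whose integral telescopes. Therefore
$$\int\pi_\beta\{0<F_j\le\eta\}\,dt\le\eta\,(1+m+2\beta P^2).$$
The density of $t$ is at most $P$. Summing over the $2m\le2P$ indices proves the claim. ⋄

**THEOREM 3.2.** *Assume (A1)–(A3) and fix $0<\varepsilon\le1$. With probability at least $1-1/P$, both of the following hold.*

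1. *All but a fraction $1/P$ of the local minima of (MPCC) are strict local minima of (MPCC$(c)$) for every $c\ge P^{10}$.*
2. *Some local minimum $x$ of (MPCC) has $f_v(x)\le V(a)+\varepsilon$ and, for every $c\ge P^{10}/\varepsilon$, is the unique minimizer of (MPCC$(c)$) within distance $\varepsilon P^{-9}$ of $x$.*

**Proof.** First take $\beta=0$ and $\eta=P^{-7}$. By Lemma 3.1 and Markov's inequality, $\pi_0\{\eta(x)\le\eta\}>1/P$ has probability at most $3P^{-3}$. Lemma 2.2 gives part 1.

Next take $\beta=(m+2)/\varepsilon$ and $\eta=\varepsilon P^{-7}$. The minima with value above $V(a)+\varepsilon$ have total probability at most $2^m2^{-\beta\varepsilon}=\frac14$. The bound of Lemma 3.1 is at most $6P^{-2}$. So, except with probability $12P^{-2}$, the minima with margin at most $\eta$ have total probability at most $\frac12$.

For admissible data, some minimum then lies in neither group. Condition (2.1) holds within distance $\varepsilon P^{-9}$ of it, so Lemma 2.2 gives part 2. The failure probabilities, including that of admissibility, sum to less than $1/P$. ⋄

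## 4. The Global Minimum.

The global minimum $x^*$ corresponds to $\beta=\infty$, where Lemma 3.1 gives nothing. We instead count its small components, one scale at a time. Let
$$N(\eta)=\#\{j:0<F_j(x^*)\le\eta\}.$$
We will show that dividing $\eta$ by a fixed power of $P$ divides an upper bound on $N(\eta)$ by $\log P$.

### 4.1. Two effects of the noise.

The random cost forces nearly optimal points to reproduce each component of $F(x^*)$ in a relative sense.

**LEMMA 4.1.** *Assume (A1) and (A3). With probability at least $1-P^{-2}$, every $x\in\mathcal F(a)$ and every $j$ satisfy*
$$\tfrac12F_j(x^*)-r(x)\le F_j(x)\le2F_j(x^*)+r(x), \tag{4.1}$$
*where $r(x)=P^7\big(f_v(x)-V(a)\big)+2^{-P}$.*

**Proof.** Fix $a$ with $\mathcal F(a)\ne\emptyset$ and fix $j$. We may assume $A_j\neq0$. Write $v=v^\perp+tA_j^T$ with $A_jv^\perp=0$, and condition on $v^\perp$. The density of $t$ is at most $P^2$.

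Let $x_t$ be a global minimum for the value $t$. Comparing objectives shows that $F_j(x_t)$ is nonincreasing in $t$. Hence so is
$$\psi(t)=\log\big(F_j(x_t)+2^{-P}\big),$$
and $\psi$ varies by at most $\log(1+P^22^P)\le2P$. With $\gamma=P^{-7}$, it follows that
$$\int\big(\psi(t-\gamma)-\psi(t+\gamma)\big)\,dt\le4\gamma P .$$
Thus $\psi(t-\gamma)-\psi(t+\gamma)\le1$ except with probability $4\gamma P^3$.

For any feasible $x$, optimality of $x_{t\pm\gamma}$ gives
$$f_v(x)\pm\gamma F_j(x)\ge V(a)\pm\gamma F_j(x_{t\pm\gamma}).$$
Together with the bound on $\psi$, these two inequalities give (4.1). The total failure probability over all $j$ is at most $8P^{-3}$. ⋄

The random constants make it unlikely that a *fixed* branch has many small components at its minimum.

**LEMMA 4.2.** *Assume (A1). Fix $v$, $a'$ and a branch $S$, and let $a\sim N(a',\tau^2I)$. Consider the event that $f_v$ has a unique minimizer on $S$ and that at least $d'$ components of $F$ lie in $(0,\eta]$ there. Its probability is at most $(m\eta/\tau)^{d'}$.*

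**Proof.** Fix $J\subset S$ with $|J|=d'$. If the unique minimizer has $F_J>0$, then by convexity it remains the unique minimizer when the constraints indexed by $J$ are removed. The relaxed problem does not involve $a_J$. Given the other entries of $a$, each $a_j$ with $j\in J$ must therefore fall in a prescribed interval of length $\eta$. This has probability at most $(\eta/\tau)^{d'}$. There are at most $m^{d'}$ sets $J$. ⋄

### 4.2. Passing from one scale to the next.

Let $\mathcal E$ be the event that the data are admissible and (4.1) holds.

**LEMMA 4.3.** *Assume (A1)–(A3). For $2^{-P}\le\tau\le P^{-11}$ and integers $d\ge0$, $d'\ge1$,*
$$\Pr\big(\mathcal E,\ N(P^{11}\tau)\le d,\ N(P^{-4}\tau)\ge d'\big)\le P^{-2}+2^dP^{-3d'} .$$

**Proof.** Write $a=a'+\tau g$, where $a'\sim N(\bar a,(\sigma^2-\tau^2)I)$, $g\sim N(0,I)$ and $v$ are independent. We have $\|g\|\le P$ except with probability $P^{-2}$. Let $\mathcal B$ be the event in the statement, intersected with $\{\|g\|\le P\}$.

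Let $x'$ be the almost surely unique global minimum for the data $(v,a')$. Put $F'=Ax'-a'$ and $\delta=5P^{10}\tau$. Call a pair *decided* if it contains an index $j$ with $F'_j>\delta$. If $\mathcal F(a')$ is empty, no pair is decided.

Form a random branch $S$ as follows. From each decided pair take the index with $F'_j>\delta$. From each other pair take an index by an independent fair coin. Then $g$ is independent of $(v,a',S)$.

Suppose $\mathcal B$ occurs. Then (A2) applies to both $a$ and $a'$. It gives $V(a')\le V(a)+2P^3\tau$, and a point $\hat x\in\mathcal F(a)$ with $\|\hat x-x'\|\le P^2\tau$. Hence $f_v(\hat x)\le V(a)+4P^3\tau$. Applying (4.1) to $\hat x$ yields
$$\tfrac12F_j(x^*)-\delta\le F'_j\le2F_j(x^*)+\delta\quad\text{for all }j.$$

In a decided pair, the selected index therefore has $F_j(x^*)>0$. In an undecided pair, both components of $F(x^*)$ are at most $4\delta\le P^{11}\tau$. So at most $d$ undecided pairs have a positive component at $x^*$, and for the other undecided pairs either outcome of the coin is compatible with $x^*$.

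Consequently, given any data in $\mathcal B$, the branch $S$ contains $x^*$ with probability at least $2^{-d}$. When it does, $x^*$ is its unique minimizer and has at least $d'$ components in $(0,P^{-4}\tau]$. Applying Lemma 4.2 conditionally on $(v,a',S)$ gives
$$2^{-d}\Pr(\mathcal B)\le(mP^{-4})^{d'}\le P^{-3d'}.\qquad ⋄$$

### 4.3. Global exactness.

**THEOREM 4.4.** *Assume (A1)–(A3), and let $k=1+\lfloor\log m/\log\log P\rfloor$. With probability at least $1-1/P$, (MPCC) has a unique global minimum $x^*$ and the following hold.*

1. *The margin satisfies $\eta(x^*)>P^{-15k}$.*
2. *For every $c\ge P^{15k+12}$, the point $x^*$ is the unique global minimum of (MPCC$(c)$).*
3. *If $x$ is feasible and $f_v(x)\le V(a)+P^{-15k-8}$, then minimizing $f_v$ on any branch containing $x$ gives $x^*$.*

**Proof.** Put $\eta_i=P^{-15i}$, $d_0=m$ and $d_i=\lfloor d_{i-1}/\log P\rfloor$. Then $N(\eta_0)\le d_0$ and $d_k=0$.

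For $1\le i\le k$, apply Lemma 4.3 with $\tau=P^4\eta_i$, $d=d_{i-1}$ and $d'=d_i+1$. The condition $\tau\ge2^{-P}$ holds because $k\le1+\log P$. Since $2^d\le P^{d'}$,
$$\Pr\big(\mathcal E,\ N(\eta_{i-1})\le d_{i-1},\ N(\eta_i)>d_i\big)\le2P^{-2}.$$
Thus $\mathcal E$ holds and $N(\eta_k)=0$, except with probability $(2k+2)P^{-2}\le1/P$. This proves part 1. Write $\eta=\eta_k$.

For part 2, let $x$ be feasible for (MPCC$(c)$), with penalized objective at most $V(a)$. Put $\mu=\operatorname{dist}(F(x),\Omega)$. The sum of the complementarity products is at least $\mu^2$. By (A2), some $\hat x\in\mathcal F(a)$ has $\|\hat x-x\|\le P\mu$. Therefore
$$0\le f_v(\hat x)-V(a)\le2P^2\mu-c\mu^2 .$$
Hence $\mu\le2P^2/c$ and $f_v(\hat x)-V(a)\le4P^4/c$. Whenever $F_j(x^*)>0$, (4.1) now gives
$$F_j(x)\ge\frac\eta2-2^{-P}-\frac{4P^{11}+2P^4}{c}\ge\frac\eta4 .$$
By Lemma 2.2, $x=x^*$.

In part 3 we have $r(x)<\eta/2$. By (4.1), every component that is positive at $x^*$ is positive at $x$. So every branch containing $x$ contains $x^*$. ⋄

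## 5. A Matching Lower Bound.

Suppose a complementary pair is forced to have sum $\rho>0$. It then offers a binary choice of size $\rho$, however small $\rho$ is. A knapsack problem can use such choices to cancel the noise in its own right-hand side. Its residual is much smaller, and it becomes the size of a new binary choice. Each round will gain a power of $P$ in precision while multiplying the problem size by a power of $\log P$.

### 5.1. A forest of knapsack problems.

Fix a large integer $K$ and an integer $D$ with $2\le D\le K/(64\log K)$. Put $u=2^{-2K}$ and $\kappa=1/(8K^2)$.

We build a forest whose nodes have *types* $0,\dots,D$. There are $K$ roots, each of type $D$. Nodes of types 0 and 1 are leaves. A node of type $\ell\ge2$ has $K^4$ children of *class* $t$ for each $t=2K,\dots,\ell K$. A child of class $t$ has type $\lfloor t/K\rfloor-2$. We write $j\prec i$ when $j$ is a child of $i$.

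Each node has at most $K^6$ children, and the height is at most $D/2$. The number $n_0$ of nodes therefore satisfies
$$n_0\le K^{4D}\le2^{K/16}. \tag{5.1}$$

We draw the following quantities independently and uniformly.

- Each node $i$ has a *target* $q_i$. It lies in $[2^{-\ell K}-u,\,2^{-\ell K}]$ for a leaf of type $\ell$, and in $[0,u]$ otherwise.
- Each child $j$ of class $t$ has a *price* $p_j\in[\frac12+2t\kappa,\ \frac12+(2t+1)\kappa]$. Thus $p_j\le\frac78$.

Lemma 5.1 will choose deterministic numbers $h_\ell\in[2^{-(\ell+1)K},2^{-\ell K}]$ by induction on $\ell$. For a child $j$ of class $t$ and type $\ell'$, put $\alpha_j=2^{-t}/h_{\ell'}$. Then
$$2^{-3K}\le\alpha_j\le2^{-K}. \tag{5.2}$$

We define *residuals* $\rho_i$ from the leaves upward. Child $j$ has *size* $b_j=\alpha_j\rho_j^+$. Node $i$ minimizes
$$C_i(s)=\sum_{j\prec i}p_js_jb_j+\Big|q_i-\sum_{j\prec i}s_jb_j\Big|,\qquad s_j\in\{0,1\}.$$
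Let $s^*$ be a minimizer, with $s_j^*=0$ when $b_j=0$, and let $\rho_i=q_i-\sum_{j\prec i}s_j^*b_j$. A child is *used* if $s_j^*=1$. A child of class $t$ is *typical* if $2^{-t-1}<b_j\le2^{-t}$.

Suppose $b_j>0$. The best cost with $s_j=1$ minus the best cost with $s_j=0$ is affine in $p_j$, with slope $b_j$. Conditionally on the sizes, we therefore have the isolation estimate
$$\Pr\big(\exists s:\ s_j\ne s_j^*,\ C_i(s)\le C_i(s^*)+g\big)\le\frac{2g}{\kappa b_j}. \tag{5.3}$$
In particular, $s^*$ is almost surely unique.

**LEMMA 5.1.** *The numbers $h_\ell$ can be chosen so that the residual $\rho$ of a node of type $\ell$ has the following properties.*

1. *$\mathbb E\big[(2^{\ell K}\rho)^{-1/4};\ \rho>0\big]\le2K^{8\ell}$.*
2. *If $\ell\ge2$, then with probability at least $\frac14$ we have $2^{-(\ell+1)K}<\rho\le2^{-\ell K}$ and some typical child of class $\ell K$ is unused.*
3. *$\Pr(h_\ell/2<\rho\le h_\ell)\ge1/(4K)$.*

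**Proof.** For leaves, $\rho=q_i$ and $h_\ell=2^{-\ell K}$ works. Let $\ell\ge2$ and assume the claims for smaller types.

*The residual is rarely too small.* Condition on the sizes. Let $b$ be the minimum of $2^{-\ell K}$ and all positive $b_j$. For $0<\eta\le b$, put $g=\sqrt{\eta b}\le u$. We identify choices that differ only on children of size zero. By (5.3), the best choice wins by more than $g$ except with probability $2K^6g/(\kappa b)$.

Now fix the prices, and consider the targets for which the best choice wins by more than $g$ and $0<\rho\le\eta$. Those with the same best choice lie in an interval of length $\eta$. Those with different best choices are more than $g$ apart, because cost differences are 2-Lipschitz in the target. So at most $2u/g$ choices occur, and these targets have probability at most $2\eta/g$. Altogether,
$$\Pr(0<\rho\le\eta\mid\text{sizes})\le K^9\sqrt{\eta/b}.$$
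Integrating this tail gives $\mathbb E[(\rho/b)^{-1/4};\rho>0\mid\text{sizes}]\le2K^9$.

A child of type $\ell'\le\ell-2$ has $2^{\ell K}b_j\ge2^{\ell'K}\rho_j^+$. By induction,
$$\mathbb E(2^{\ell K}b)^{-1/4}\le1+2K^6K^{8(\ell-2)}.$$
Multiplying the two bounds proves part 1.

*The residual is often positive.* As a function of the target, the optimal cost is piecewise linear, with slope $\operatorname{sign}\rho=\pm1$ almost everywhere. It is zero at $0$ and nonnegative at $u$. Hence $\Pr(\rho>0)\ge\frac12$.

*A positive residual is small.* By induction, the children are independently typical with probability at least $1/(4K)$. By Chernoff's bound, every class has at least $K^3/8$ typical children, except with probability $K^2e^{-K^3/32}$. Suppose this holds and $\rho>0$.

Let $R_t$ be $\rho$ plus the total size of the used children of classes at least $t$. We claim that $R_t\le2^{1-t}/\kappa$. This holds for $t=2K$, where $R_t=q_i\le u$.

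Assume it holds for some $t\le\ell K$. The typical children of class $t$ have total size greater than $K^32^{-t}/16\ge R_t$. So the unused ones have total size greater than $R_{t+1}$. Discard all used children of classes above $t$, and add unused typical children of class $t$ for as long as they fit into $R_{t+1}$. The new residual lies in $[0,2^{-t})$.

Let $p=\frac12+(2t+1)\kappa$. The discarded children and the old residual cost at least $(p+\kappa)R_{t+1}$. The added children and the new residual cost at most $pR_{t+1}+2^{-t}$. Optimality gives $\kappa R_{t+1}\le2^{-t}$, which proves the claim.

At $t=\ell K$, this argument also provides an unused typical child $j$. We have $\rho<b_j\le2^{-\ell K}$, since otherwise using $j$ would lower the cost.

Finally, part 1 and Markov's inequality give
$$\Pr(0<\rho\le2^{-(\ell+1)K})\le2K^{8\ell}2^{-K/4}\le2^{1-K/8}.$$
This proves part 2. One of the $K$ dyadic intervals in $(2^{-(\ell+1)K},2^{-\ell K}]$ then has probability at least $1/(4K)$. Its right endpoint is the required $h_\ell$. ⋄

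We call the targets and prices *favorable* if some root satisfies the event in part 2 and if, for all $i$ and $s$,
$$C_i(s)\ge C_i(s^*)+2^{-K/2}\sum_{j\prec i,\ s_j\ne s_j^*}b_j. \tag{5.4}$$
Apply (5.3) with $g=K^62^{-K/2}b_j$ and sum over all children, using (5.1). The probability of not being favorable is at most
$$16K^82^{-K/2}n_0+(3/4)^K\le2^{-K/4}. \tag{5.5}$$

### 5.2. The associated MPCC.

Each node has three variables $\xi_i,y_i,z_i$. Let $x=(\xi,y,z)$ and $X=[-2,2]^{n_0}\times[-10,10]^{2n_0}$. Each node has two complementary pairs, $(Y_i,W_i)$ and $(Y'_i,W'_i)$, where
$$\begin{aligned}
Y_i&=y_i-a_{i1}, & W_i&=y_i-\xi_i-a_{i2},\\
Y'_i&=z_i-a_{i3}, & W'_i&=z_i+y_i-\tfrac12\xi_i+\tfrac12\sum_{j\prec i}\alpha_jy_j-a_{i4}.
\end{aligned}$$
The objective $f$ is the linear part of
$$\Phi=\sum_i\big(Y_i+W_i+4Y'_i+2W'_i\big)+\sum_{j\text{ not a root}}p_j\alpha_jY_j+\sum_{i\text{ a root}}Y_i .$$

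For fixed $\xi$, the pairs form a linear complementarity problem in $(y,z)$. Its matrix is
$$\begin{pmatrix}I&0\\ I+Q&I\end{pmatrix},\qquad \|Q\|\le K^32^{-K}.$$
It is strongly monotone with modulus $\frac14$, so the mixed P property holds.

We have $\|A\|=O(1)$, while $\|\nabla f\|$ and $\operatorname{diam}X$ are $O(\sqrt{n_0})$. Replacing $y$ by $y-\min(Y,W)$, and then $z$ by $z-\min(Y',W')$, solves the complementarity problem. The result lies in $X$ when $\|a\|_\infty\le2$. For such $a$, the error bound in (A2) thus holds with an absolute constant.

We link $a$ to the targets by
$$q_i=2a_{i4}-2a_{i3}-a_{i1}-a_{i2}-\sum_{j\prec i}\alpha_ja_{j1}.$$
Then
$$2(Y'_i-W'_i)=\hat\rho_i-T_i,\qquad\text{where }\ T_i=Y_i+W_i,\quad\hat\rho_i=q_i-\sum_{j\prec i}\alpha_jY_j. \tag{5.6}$$

Let $\mathcal C$ be the parallelepiped of all $a$ for which $a_{i1},a_{i2},a_{i3}\in[0,u]$ and each $q_i$ lies in its target interval. It contains a ball of radius $2^{-3K}$, and $\|a\|_\infty\le1$ on it. If $a$ is uniform on $\mathcal C$, the targets have the law used in Section 5.1.

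For $a\in\mathcal C$, let $x(a)$ be the feasible point with
$$Y_i=s_i^*\rho_i^+,\qquad W_i=(1-s_i^*)\rho_i^+,$$
where $s_i^*=0$ at the roots. Since $|\rho_i|\le q_i\le1$, this point is at distance at least $\frac12$ from the boundary of $X$.

**LEMMA 5.2.** *If $a\in\mathcal C$ and the targets and prices are favorable, then for all $x\in X$,*
$$f(x)-f(x(a))\ge2^{-4K}\|x-x(a)\|-2^K\operatorname{dist}(Ax-a,\Omega). \tag{5.7}$$

**Proof.** First let $x$ be feasible. Set $s_j=1$ if $Y_j>0$ and $s_j=0$ otherwise, so that $Y_j=s_jT_j$. Define
$$\delta_i=|T_i-\hat\rho_i^+|,\qquad\Delta_i=|T_i-\rho_i^+|,\qquad B_i=\sum_{j\prec i,\ s_j\ne s_j^*}b_j .$$
By (5.6),
$$T_i+4Y_i'+2W_i'=T_i+2(\hat\rho_i-T_i)^++(T_i-\hat\rho_i)^+\ge|\hat\rho_i|+\delta_i,$$
with equality when $\delta_i=0$. In particular, $\Phi(x(a))=\sum_iC_i(s^*)$.

We have $|\alpha_jY_j-s_jb_j|\le\alpha_j\Delta_j$. Hence (5.4) gives
$$|\hat\rho_i|+\sum_{j\prec i}p_j\alpha_jY_j\ge C_i(s^*)+2^{-K/2}B_i-2\sum_{j\prec i}\alpha_j\Delta_j .$$
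The same estimate gives $\Delta_i\le\delta_i+B_i+\sum_{j\prec i}\alpha_j\Delta_j$. By (5.2), it follows that $\sum_i\Delta_i\le2\sum_i(\delta_i+B_i)$.

Put $\Sigma=\sum_i(\delta_i+B_i)+\sum_{\text{roots}}Y_i$. Summing over the nodes yields
$$f(x)-f(x(a))\ge(2^{-K/2}-4\cdot2^{-K})\,\Sigma .$$

The coordinate $\xi_j$ equals $(2s_j-1)T_j$ plus a constant. At a root, it differs from its value at $x(a)$ by at most $\Delta_j+2Y_j$. Elsewhere it differs by at most $\Delta_j$, plus $2b_j/\alpha_j$ if $s_j\ne s_j^*$. By (5.2), the sum of these differences is at most $2^{3K+2}\Sigma$.

On the feasible set, $y$ and $z$ are $O(1)$-Lipschitz in $\xi$. This proves (5.7) for feasible $x$. The error bound and $\|\nabla f\|=O(2^{K/32})$ extend it to all of $X$. ⋄

### 5.3. The effect of the noise.

**THEOREM 5.3.** *Let $m\le P$ and $\varepsilon\ge0$. With $1/0=\infty$, put*
$$\Theta=\min\big\{1/\varepsilon,\ P^{\log m/(4096\log\log P)}\big\},$$
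*and assume $\Theta\ge P^2$. There is an instance with at most $m$ pairs that satisfies (A1)–(A3) with $\sigma=1/P$. Its objective is linear, $X$ is a box, and its pairs form a strongly monotone parametric linear complementarity problem. With probability at least $1-P^{-1/30}$, the following hold.*

1. *The global minimum is unique and has margin at most $P^2/\Theta$.*
2. *No feasible point of (MPCC) within $\varepsilon$ of the optimal value is a Karush–Kuhn–Tucker (KKT) point of (MPCC$(c)$) for any $0\le c\le\Theta/P^2$.*

*The same statement holds if the entries of $A$ also receive independent $N(0,\sigma^2)$ noise.*

**Proof.** Take $K=\lfloor\frac17\log P\rfloor$ and $D=\lfloor(\log\Theta)/K\rfloor-7$. Then $D\ge7$ and $D\log K\le(\log m)/512\le K/64$. So the construction applies, it has $2n_0\le m$ pairs, and (A1) and (A2) hold for every $\bar a\in\mathcal C$. Moreover,
$$\varepsilon\le2^{-(D+7)K},\qquad \Theta/P^2\le2^{(D-6)K}. \tag{5.8}$$

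Fix for now a perturbation $(E,e,v)$ whose three norms are at most $2^{-6K}$. The perturbed problem has objective $f_v$ and constraint map
$$\tilde F(x)=(A+E)x-(\bar a+e).$$
Draw the prices as in Section 5.1, and draw $\bar a$ uniformly from $\mathcal C$.

*Step 1: absorbing the perturbation.* Given the prices, let $\mathcal G\subset\mathcal C$ be the set of favorable $a$. For $a,a'\in\mathcal G$, apply (5.7) at $x(a')$, exchange the roles of $a$ and $a'$, and add. This gives
$$\|x(a)-x(a')\|\le2^{5K}\|a-a'\|.$$
The map $\Psi(a)=a+Ex(a)-e$ therefore satisfies $\|\Psi(a)-\Psi(a')\|\ge(1-2^{-K})\|a-a'\|$ on $\mathcal G$. Hence
$$\operatorname{vol}\Psi(\mathcal G)\ge(1-2^{-K})^{4n_0}\operatorname{vol}\mathcal G .$$

The map $\Psi$ moves points by at most $2^{-5K}$. Since $\mathcal C$ is convex and contains a ball of radius $2^{-3K}$,
$$\operatorname{vol}(\Psi(\mathcal G)\setminus\mathcal C)\le\big((1+2^{-2K})^{4n_0}-1\big)\operatorname{vol}\mathcal C .$$
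By (5.1) and (5.5), with probability at least $1-2\cdot2^{-K/4}$ we have $\bar a=\Psi(a)$ for some $a\in\mathcal G$. Assume this in Steps 2 and 3.

*Step 2: the global minimum.* Now $\tilde F(x)=Ax-a+E(x-x(a))$. Thus $x(a)$ is feasible for the perturbed problem. By (5.7), every feasible point $x$ of that problem satisfies
$$f_v(x)-f_v(x(a))\ge2^{-5K}\|x-x(a)\|. \tag{5.9}$$
So $x(a)$ is the unique global minimum.

By favorability, there is a root $i$ with an unused typical child $j$ of class $DK$ such that, at $x(a)$,
$$2^{-(D+1)K}<W_i\le2^{-DK},\qquad \tfrac12h_{D-2}<W_j\le h_{D-2}.$$
With (5.8), this proves part 1.

*Step 3: the multipliers.* Let $\hat x$ be feasible and within $\varepsilon$ of the optimal value. By (5.8) and (5.9), $\|\hat x-x(a)\|\le2^{-(D+2)K}$. Hence $\hat x$ is interior to $X$, and its perturbed constraint values satisfy
$$\tilde W_i>0,\qquad0<\tilde W_j\le2\cdot2^{-(D-2)K}.$$

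Suppose $\hat x$ is a KKT point of the perturbed (MPCC$(c)$). Then $\nabla f+v=(A+E)^T\lambda$, where $\lambda_l=\nu_l-c\tilde F_{\bar l}(\hat x)$ and $\nu\ge0$ is complementary to $\tilde F(\hat x)$. Thus $\lambda$ vanishes at positive components, and its two entries in each pair have a nonnegative product.

For each node $r$, write $\lambda_{r1},\dots,\lambda_{r4}$ for the entries belonging to $Y_r,W_r,Y_r',W_r'$. Define $\theta_r$ by $\lambda_{r4}=2+2\theta_r$, and put $\zeta=\|v-E^T\lambda\|$. The stationarity equations in $z_r$, $\xi_r$ and $y_r$ give
$$\begin{aligned}
\lambda_{r3}&=4-2\theta_r+O(\zeta),\\
\lambda_{r2}&=1-\theta_r+O(\zeta),\\
\lambda_{r1}&=1-\theta_r+\alpha_r(p_r-\theta_{\operatorname{parent}(r)})+O(\zeta).
\end{aligned}$$
At a root, the term containing $\alpha_r$ is replaced by $1$.

From $\lambda_{r3}\lambda_{r4}\ge0$ we get $|\theta_r|\le2+O(\zeta)$. Hence $\|\lambda\|=O(\sqrt{n_0}(1+\zeta))$. Since $\zeta\le2^{-6K}(1+\|\lambda\|)$, it follows that $\zeta\le2^{-5K}$.

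We have $\lambda_{i2}=\lambda_{j2}=0$, so $\theta_i$ and $\theta_j$ both equal $1+O(\zeta)$. Therefore
$$-c\tilde W_j\le\lambda_{j1}=\alpha_j(p_j-1)+O(\zeta)\le-2^{-3K}/16 .$$
This forces $c\ge2^{(D-5)K}/32>\Theta/P^2$, which proves part 2.

*Step 4: fixing the instance.* Since $\sigma\le2^{-7K}$, the Gaussian perturbation has the required norm bounds except with probability $2^{-K}$. This is true whether $E$ is zero or Gaussian. The joint failure probability over the prices, $\bar a$ and the noise is at most $3\cdot2^{-K/4}\le P^{-1/30}$. By Fubini's theorem, some fixed prices and fixed $\bar a$ achieve this bound over the noise alone. ⋄

**Discussion.**

- Take $m=\lfloor P\rfloor$ and $\varepsilon=0$. Theorems 4.4 and 5.3 then show that the worst smoothed penalty threshold over the class (A1)–(A3) has an exponent of order exactly $\log P/\log\log P$. The constants have not been optimized, and the lower bound is asymptotic.
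- For $\varepsilon>0$, Theorem 5.3 shows that the factor $1/\varepsilon$ in Theorem 3.2 is necessary, up to a fixed power of $P$, throughout a superpolynomial range.
- Under the uniform linear independence and the other hypotheses of [1, Theorem 3.3], a minimum that needs a very large penalty can be improved nearby. In Theorem 5.3 that minimum is global. Random perturbation therefore cannot replace those hypotheses.

## 6. Conclusions.

For convex programs with linear complementarity constraints and a Lipschitz error bound, we have quantified the generic finiteness of the elastic mode penalty. Under small Gaussian noise, the threshold for global exactness can be superpolynomial, and we have determined the order of its exponent. A polynomial penalty nevertheless preserves most local minima exactly. A penalty proportional to $1/\varepsilon$, with a polynomial factor, preserves one within $\varepsilon$ of the optimal value. This supports the advice in [1] to keep the penalty moderate, without any linear independence assumption.

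The theorems describe the minima of the elastic problem and do not bound the time needed to find them. The upper bounds use convexity of the branches, so nonconvex objectives and nonlinear complementarity functions are not covered.
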